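\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\def\T{\top}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\U{\mathcal{U}}
\def\Err{\mathcal{E}}
\def\one{\mathbf{1}}
\def\ko{\overline{\kappa}}
\def\lo{\overline{\lambda}}
\def\tho{\overline{\theta}}

\title{Exact rates for the natural gradient approximation\\ of the mean teacher algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean teacher algorithm finetunes a model while penalizing its divergence from a moving average of its own weights. \citet{klochkov} applied it to unlearning of language models. He proved that, with full batches and a small learning rate, it follows a damped natural gradient descent (NGD) within $O(\alpha\log(1/\alpha))$, where $\alpha$ is the weight of the loss. We find the true order of this error, including for the batched and clipped algorithm that is run in practice. With full batches the order is $\alpha$, for all learning rates below a sharp threshold. With non-degenerate batch noise there are three regimes, separated by the moments of a product of random matrices. The error has order $\sqrt{\alpha}$ if the second moment decays. It is $\alpha^{1-1/p_*+o(1)}$ if moments decay only up to an order $p_*\in(1,2]$. It stays bounded away from zero if the first moment grows. The lower bounds hold for each such problem separately.
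\end{abstract}

\section{Introduction}

A trained language model may have to be edited so that it no longer reproduces some of its training texts. The usual approach is to finetune it on a loss that discourages these texts, together with a divergence that protects its predictions on other data. \citet{klochkov} proposed to measure this divergence against an exponential moving average of the weights, the \emph{mean teacher} of \citet{tarvainen}. The theoretical support for this choice is a link to natural gradient descent \citep{amari}, which avoids the directions that change the protected predictions most.

Theorem~3.1 of \citet{klochkov} bounds the distance between the two trajectories by $O(\alpha\log(1/\alpha))$, where $\alpha$ is the weight of the loss. It requires full batches, a sufficiently small learning rate, and a bounded sum of NGD step sizes. The experiments in that paper use random batches and clipping, which the theorem does not cover. Batches matter here for a specific reason: they make the curvature of the divergence random, so the noise multiplies the gap between the model and its teacher.

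The closest analysis that allows such noise is due to \citet{ollivier}. It concerns the TANGO algorithm, whose fast variable follows a linear recursion without momentum. His Proposition~4 and Theorem~5 give an error of order one in the slow step size without noise, and of order one half with noise. The second result assumes a learning rate for which every step contracts in mean square. \citet{zhangba} found the stability threshold of a moving-average anchor without momentum, treating the gradient and the Fisher matrix as frozen. Mean-square thresholds near a minimum have been studied for SGD \citep{mulayoff} and for SGD with momentum \citep{andreyev}. None of these results describes the approximation of NGD once mean-square stability is lost.

We show that the deciding condition is stability of the \emph{first} moment. Let $\rho_p$ be the growth rate, in $L^p$, of the linearized gap between the model and its teacher (see Eq.~\eqref{radius}). For non-degenerate batch noise, the largest distance between mean teacher and NGD behaves as follows when $\alpha\to0$:
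\[
\begin{array}{ll}
\text{it has order }\sqrt{\alpha} & \text{if }\rho_2<1,\\
\text{it equals }\alpha^{1-1/p_*+o(1)} & \text{if }\rho_1<1\le\rho_2,\text{ where }p_*\in(1,2]\text{ solves }\rho_{p_*}=1,\\
\text{it stays bounded away from zero}\quad & \text{if }\rho_1>1 .
\end{array}
\]
For full batches we remove the logarithm from Klochkov's bound, show that the order $\alpha$ is exact, and replace ``sufficiently small'' by a sharp threshold on the learning rate. If the natural gradient flow converges to a minimum that satisfies a Polyak--{\L}ojasiewicz inequality, the full-batch bound holds for an unlimited number of steps.

The middle regime comes from heavy tails, although all batch gradients are locally bounded. Multiplicative noise is known to produce such tails \citep{kesten}, including in SGD \citep{gurbuzbalaban,hodgkinson}. \citet{thompson} derived stable-law approximations for a slow variable driven by a fast process of this kind. They left for future work the case where the slow variable feeds back into the fast one, as it does here. An order $1-1/p$ also appears in averaging for equations driven by L\'evy noise of index $p$ \citep{yangyin}, where the heavy tail is part of the input.

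Our proofs borrow two ideas. The upper bound uses a corrected iterate, as in \citet{ollivier}. The lower bound uses a homogeneous Lyapunov function built from moments of a random matrix product, in the spirit of \citet{baxendale} and \citet{chemnitz}. The construction given here needs neither invertibility nor irreducibility of the matrices. This paper concerns the optimization trajectory only, and it contains no experiments.

\section{Batched set-up and description of the method}

Let $\xi$ denote a pair of independent batches, one from the forget set and one from the data on which the divergence is computed. Both datasets are finite, so $\xi$ has finitely many values, and we only count those of positive probability. The first batch determines a differentiable loss $L_\xi(\theta)$, $\theta\in\R^d$. The second determines a differentiable divergence $\D_\xi(\theta,\theta')$ with
\[
\nabla_\theta\D_\xi(\theta,\theta')=H_\xi(\theta)(\theta-\theta')+O(\|\theta-\theta'\|^2),
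\]
where $H_\xi(\theta)$ is symmetric and positive semi-definite. For the KL divergence, $H_\xi$ is the Gauss-Newton Hessian of the batch. We write
\[
L=\E L_\xi,\qquad H=\E H_\xi,\qquad \Sigma=\E(H_\xi-H)^2 .
\]
By \emph{full batches} we mean that $\xi$ has a single value.

Algorithm~\ref{algo} is the batched method of \citet{klochkov}.\footnote{We use the clipping factor from the main text of that paper. Its pseudo-code differs by a constant factor, which can be absorbed in $\eta$.} With full batches and $c_{\rm clip}=\infty$ it is the method to which his theorem applies.

\begin{algorithm}[ht]
\caption{Mean teacher with batches, momentum and clipping}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} weight $\alpha>0$, contraction $\kappa>0$, learning rate $\eta\in(0,1/\kappa)$, damping $\lambda\ge0$, momentum $\mu\in[0,1)$, clipping level $c_{\rm clip}\in(0,\infty]$, starting point $\theta_0$
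\STATE Set $\theta_0':=\theta_0$ and $\theta_{-1}:=\theta_0$
\FOR{$t=0,1,2,\dots$}
\STATE Draw $\xi_{t+1}$, an independent copy of $\xi$
\STATE $g_{t+1}\leftarrow\alpha\nabla L_{\xi_{t+1}}(\theta_t)+\nabla_\theta\D_{\xi_{t+1}}(\theta_t,\theta_t')+\lambda(\theta_t-\theta_t')$
\STATE $l\leftarrow 1/\max\{\|g_{t+1}\|/c_{\rm clip},1\}$
\STATE $\theta_{t+1}\leftarrow\theta_t-l\eta\, g_{t+1}+\mu(\theta_t-\theta_{t-1})$
\STATE $\theta_{t+1}'\leftarrow(1-l\eta\kappa)\theta_t'+l\eta\kappa\,\theta_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We keep Klochkov's step size $\gamma$ and damping $\lo$:
\[
\beta:=1-\eta\kappa,\qquad \ko:=\kappa/\beta,\qquad \gamma:=\alpha\eta\ko,\qquad \lo:=\lambda+(1-\mu)\ko .
\]
Put $G(\theta):=H(\theta)+\lo I$ and $N(\theta):=G(\theta)^{-1}\nabla L(\theta)$. Since $\lo>0$, the matrix $H$ may be singular even when $\lambda=0$. The NGD trajectory is\footnote{The statement in \citet{klochkov} has $\nabla L(\tho_{t-1})$, while the proof there uses Eq.~\eqref{ngd}. Over a bounded horizon the two trajectories differ by $O(\gamma)$.}
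\begin{equation}\label{ngd}
\tho_{t+1}=\tho_t-\gamma N(\tho_t),\qquad \tho_0=\theta_0 .
\end{equation}
Let $\vartheta$ be the corresponding flow, $\dot\vartheta=-N(\vartheta)$, $\vartheta(0)=\theta_0$. We fix a horizon $S>0$ up to which it exists, and denote its path by $\Gamma:=\vartheta([0,S])$. The quantity of interest is
\[
\Err:=\max_{t\le T}\|\theta_t-\tho_t\|,\qquad T:=\lfloor S/\gamma\rfloor .
\]
Let $\U$ be the set of points within distance one of $\Gamma$. We measure the batch noise by
\[
\sigma^2:=\sup_{\theta\in\U}\max\big\{\E\|\nabla L_\xi(\theta)-\nabla L(\theta)\|^2,\ \|\Sigma(\theta)\|\big\}.
\]
It is zero for full batches, and proportional to $1/b$ for batches of $b$ independent examples.

\section{Approximation of natural gradient descent at stable learning rates}

Consider the gap $u_t:=\theta_t-\theta_t'$ and the velocity $v_t:=\theta_t-\theta_{t-1}$. If we freeze $\theta$, set $\alpha=0$ and linearize, one step multiplies $y_t:=(u_t,v_t)$ by
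\[
A_\xi(\theta):=\begin{pmatrix}\beta I-\beta\eta(H_\xi(\theta)+\lambda I)&\beta\mu I\\-\eta(H_\xi(\theta)+\lambda I)&\mu I\end{pmatrix}.
\]
Write $\Pi_n(\theta):=A_{\xi_n}(\theta)\cdots A_{\xi_1}(\theta)$. For $p>0$ define
\begin{equation}\label{radius}
\rho_p(\theta):=\lim_{n\to\infty}\big(\E\|\Pi_n(\theta)\|^p\big)^{1/(np)},\qquad \rho_p:=\sup_{\theta\in\Gamma}\rho_p(\theta).
\end{equation}
The limit exists by submultiplicativity. It is non-decreasing in $p$ and does not depend on $\alpha$. If $\rho_p<1$, then for some $M\ge1$,
\begin{equation}\label{stable}
\big(\E\|\Pi_n(\theta)y\|^p\big)^{1/p}\le Me^{-n\eta/M}\|y\|\qquad\text{for all }\theta\in\Gamma,\ y\in\R^{2d},\ n\ge0 .
\end{equation}
Indeed, each $\theta\in\Gamma$ has an $n$ with $\E\|\Pi_n(\theta)\|^p<1/2$. By continuity and compactness these $n$ can be taken bounded, and submultiplicativity gives Eq.~\eqref{stable}.

\begin{theorem}\label{upper}
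Suppose that 1) Eq.~\eqref{stable} holds for some $p\in(1,2]$, and 2) $L_\xi$ and $\D_\xi$ are regular on $\U$, with constant $K$ (Condition~\ref{regularity} in the appendix). Then for all $\alpha\le\alpha_0$, Algorithm~\ref{algo} satisfies
\[
\big(\E\min\{\Err,1\}^p\big)^{1/p}\le C\big(\alpha+\sigma\gamma^{1-1/p}\big).
\]
With full batches, $\Err\le C\alpha$. The constants $C$ and $\alpha_0>0$ depend only on $K,M,S,\kappa,\lambda,\mu,c_{\rm clip},p$. They have no further dependence on the learning rate or the dimension.
\end{theorem}

The regularity condition holds automatically if $L_\xi$ is $C^2$ and $\D_\xi$ is a non-negative $C^3$ function that vanishes for $\theta=\theta'$. This covers the KL divergence of any smooth network. Notice that $N$ contains the inverse of the \emph{average} Hessian, so small batches do not bias the limiting trajectory. We prove the theorem in Section~\ref{proof_upper}.

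\subsection*{An explicit range of learning rates}

The next statement gives Eq.~\eqref{stable} with a constant that stays bounded as $\eta\to0$. Its proof is in Section~\ref{proof_explicit}.

\begin{proposition}\label{explicit}
Assume Condition~\ref{regularity}. Suppose that for some $\epsilon>0$ and all $\theta\in\Gamma$,
\begin{equation}\label{criterion}
\beta\eta\left(\frac{G(\theta)^2}{1+\mu\beta}+\frac{\Sigma(\theta)}{1-\mu\beta}\right)\preceq(2-\epsilon)\,G(\theta).
\end{equation}
Then Eq.~\eqref{stable} holds with $p=2$, and $M$ depends only on $K,\kappa,\lambda,\mu,\epsilon$.
\end{proposition}

All sufficiently small $\eta$ satisfy Eq.~\eqref{criterion} with $\epsilon=1$. In Klochkov's regime the error is therefore $O(\alpha)$ with full batches and $O(\alpha+\sigma\sqrt{\alpha\eta})$ with random ones, uniformly in $\eta$. For full batches, Eq.~\eqref{criterion} holds with some $\epsilon>0$ exactly when
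\begin{equation}\label{threshold}
\beta\eta\Big(\max_{\theta\in\Gamma}\|H(\theta)\|+\lambda\Big)<(1+\mu)(1+\beta),
\end{equation}
because $\beta\eta\lo=\beta\eta\lambda+(1-\mu)(1-\beta)$. We show in Section~\ref{section_lower} that this threshold cannot be raised.

\subsection*{Removing the bound on the number of steps}

The constant in Theorem~\ref{upper} grows with $S$. For full batches this can be avoided when the flow converges to a minimum with a Polyak--{\L}ojasiewicz inequality. The minimum need not be isolated, so an error made along the set of minimizers need never be corrected.

\begin{theorem}\label{alltime}
Consider full batches, and fix all parameters except $\alpha$. Suppose that 1) $\vartheta(s)\to\theta_\infty$ as $s\to\infty$, 2) Condition~\ref{regularity} and Eq.~\eqref{threshold} hold with $\Gamma$ the closure of $\vartheta([0,\infty))$, and 3) near $\theta_\infty$, the loss has a Lipschitz Hessian and $0\le L(\theta)-L(\theta_\infty)\le K\|\nabla L(\theta)\|^2$. Then
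\[
\sup_{t\ge0}\|\theta_t-\tho_t\|=O(\alpha)\qquad\text{as }\alpha\to0 .
\]
\end{theorem}

The proof is in Section~\ref{proof_alltime}.

\section{Lower bounds and the exact rate}\label{section_lower}

We now fix the problem and all parameters except $\alpha$. An unstable direction only matters if the noise can reach it. We say that the noise is \emph{non-degenerate at $\theta$} if the differences $\nabla L_\xi(\theta)-\nabla L_{\xi'}(\theta)$ are not all zero, and every subspace that contains them and is invariant under all $H_\xi(\theta)$ contains the range of $H(\theta)$.

This holds if the gradient noise has an invertible covariance, but much less is enough. For instance, if the matrices $H_\xi(\theta)$ act irreducibly on the range of $H(\theta)$, a single difference outside the kernel of $H(\theta)$ suffices.

\begin{theorem}\label{lower}
Assume Condition~\ref{regularity}, and let $L_\xi$ and $\D_\xi$ be $C^2$. The following hold with positive constants that do not depend on $\alpha$.
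\begin{enumerate}
\item[(a)] With full batches, if $(H(\theta_0)+\lambda I)\nabla L(\theta_0)\ne0$, then $\Err\ge c\alpha$ for all small $\alpha$.
\item[(b)] If $\rho_2<1$ and $\nabla L_\xi(\theta_0)$ is not the same for all batches, then for every $\epsilon>0$,
\[
\limsup_{\alpha\to0}\Prob(\Err\le\epsilon\sqrt\alpha)\le C\epsilon^2 .
\]
\item[(c)] Let $p\ge1$ and $\eta\lambda\le2$. If $\rho_p(\theta^*)>1$ at some $\theta^*\in\Gamma$ where the noise is non-degenerate, then
\[
\lim_{\alpha\to0}\Prob\big(\Err\ge c\,\alpha^{1-1/p}\big)=1 .
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{upper}, this determines the rate.

\begin{corollary}\label{exact}
In the setting of Theorem~\ref{lower}, let $\eta\lambda\le2$ and let the noise be non-degenerate on all of $\Gamma$. As $\alpha\to0$:
\begin{enumerate}
\item If $\rho_2<1$, then $\Err/\sqrt\alpha$ and $\sqrt\alpha/\Err$ are bounded in probability.
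\item If $\rho_1<1\le\rho_2$, there is a unique $p_*\in(1,2]$ with $\rho_{p_*}=1$, and $\log\Err/\log\alpha\to1-1/p_*$ in probability.
\item If $\rho_1>1$, then $\Prob(\Err\ge c)\to1$ for some $c>0$.
\end{enumerate}
In particular, when $\rho_1\neq1$, we have $\Err\to0$ in probability if and only if $\rho_1<1$.
\end{corollary}

Both statements are proved in Section~\ref{proof_lower}. They hold for any fixed clipping level, so clipping does not change the exponent.

\subsection*{Two examples}

\emph{All three regimes occur.} Take $d=1$, $\mu=\lambda=0$, $\beta=1/2$, and linear losses $L_\xi$ with a non-constant slope. Let $\D_\xi=H_\xi(\theta-\theta')^2/2$, where $H_\xi$ equals $0$ or $h>0$ with equal probability. Then
\[
\rho_p^p=2^{-p-1}\big(1+|1-\eta h|^p\big).
\]
The error has order $\sqrt\alpha$ for $\eta h<1+\sqrt7$. The exponent falls from $1/2$ to $0$ as $\eta h$ goes from $1+\sqrt7$ to $4$, and the approximation fails for $\eta h>4$. On the other hand, $\Pi_n\to0$ almost surely for $\eta h<5$, and $\E\Pi_n\to0$ for $\eta h<6$. So mean-square stability is not necessary for the approximation, while almost sure stability and full-batch stability are not sufficient.

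\medskip\noindent\emph{The full-batch threshold is sharp.} Take $d=1$, $L(\theta)=\theta$, $\D=h(\theta-\theta')^2/2$ with $h>0$, and no clipping. If the inequality in Eq.~\eqref{threshold} is strictly reversed, then $\Err\to\infty$ as $\alpha\to0$. If it holds, then
\begin{equation}\label{offset}
\liminf_{\alpha\to0}\frac{\Err}{\alpha}\ge\frac{|(h+\lambda)/\beta-\mu\eta\ko^2|}{(h+\lo)^2}.
\end{equation}
The right-hand side has a positive limit as $\eta\to0$. Hence the term $\alpha$ in Theorem~\ref{upper} cannot be made smaller by reducing the learning rate. We verify both claims in Section~\ref{proof_example}.

\section{Conclusion}

Our findings are the following.
\begin{enumerate}
\item With full batches, mean teacher follows NGD with an error of exact order $\alpha$ below the threshold \eqref{threshold}. If the flow converges to a Polyak--{\L}ojasiewicz minimum, the bound holds at all times.
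\item With non-degenerate batch noise, the approximation holds when the first moment of the linearized gap decays, and fails when it grows. The order of the last decaying moment gives the exponent of the error, capped at $1/2$.
\end{enumerate}
We have not treated the boundary case $\rho_1=1$, the factor $\alpha^{o(1)}$ in the middle regime, or unbounded horizons with random batches.

\begin{thebibliography}{99}

\bibitem[Amari(1998)]{amari}
S.~Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 10(2):251--276, 1998.

\bibitem[Andreyev et~al.(2026)]{andreyev}
A.~Andreyev, A.~Ananthkumar, M.~Walden, T.~Poggio, and P.~Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.

\bibitem[Baxendale and Stroock(1988)]{baxendale}
P.~H. Baxendale and D.~W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probability Theory and Related Fields}, 80:169--215, 1988.

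\bibitem[Burkholder(1988)]{burkholder}
D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94, 1988.

\bibitem[Chemnitz and Engel(2024)]{chemnitz}
D.~Chemnitz and M.~Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

\bibitem[Datko(1970)]{datko}
R.~Datko. Extending a theorem of A.~M. Liapunov to Hilbert space. \emph{Journal of Mathematical Analysis and Applications}, 32:610--616, 1970.

\bibitem[G\"urb\"uzbalaban et~al.(2021)]{gurbuzbalaban}
M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, and L.~Zhu. The heavy-tail phenomenon in SGD. In \emph{ICML}, 2021.

\bibitem[Hodgkinson and Mahoney(2021)]{hodgkinson}
L.~Hodgkinson and M.~W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. In \emph{ICML}, 2021.

\bibitem[Kesten(1973)]{kesten}
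H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.

\bibitem[Klochkov(2025)]{klochkov}
Y.~Klochkov. A mean teacher algorithm for unlearning of language models. arXiv:2504.13388, 2025.

\bibitem[Mulayoff and Michaeli(2024)]{mulayoff}
R.~Mulayoff and T.~Michaeli. Exact mean square linear stability analysis for SGD. In \emph{COLT}, 2024.

\bibitem[Ollivier(2017)]{ollivier}
Y.~Ollivier. True asymptotic natural gradient optimization. arXiv:1712.08449, 2017.

\bibitem[Tarvainen and Valpola(2017)]{tarvainen}
A.~Tarvainen and H.~Valpola. Mean teachers are better role models: Weight-averaged consistency targets improve semi-supervised deep learning results. In \emph{NeurIPS}, 2017.

\bibitem[Thompson et~al.(2017)]{thompson}
W.~F. Thompson, R.~A. Kuske, and A.~H. Monahan. Reduced $\alpha$-stable dynamics for multiple time scale systems forced with correlated additive and multiplicative Gaussian white noise. arXiv:1705.08233, 2017.

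\bibitem[Yang and Yin(2026)]{yangyin}
Q.-C. Yang and K.~Yin. Strong and weak convergence rates for slow-fast system driven by multiplicative L\'evy noises. arXiv:2603.03974, 2026.

\bibitem[Zhang and Ba(2026)]{zhangba}
L.~Zhang and J.~Ba. EMA policy gradient: Taming reinforcement learning for LLMs with EMA anchor and Top-k KL. arXiv:2602.04417, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{upper}}\label{proof_upper}

The argument of \citet{klochkov} shows that $u_t$ is close to $-\alpha N(\theta_t)$ after a burn-in period, whose length produces the logarithm. With random batches and a fixed learning rate, $u_t/\alpha$ keeps fluctuating, so we take another route. We subtract a linear function of $y_t$ from $\theta_t$. The result makes an NGD step at every iteration, up to a martingale difference and a quadratic remainder. It is then enough to control the size of $y_t$.

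\begin{condition}\label{regularity}
There is a constant $K\ge1/\beta$ such that for every batch $\xi$, the maps $\nabla L_\xi$ and $H_\xi$ are bounded by $K$ and $K$-Lipschitz on $\U$, and
\[
\|\nabla_\theta\D_\xi(\theta,\theta')-H_\xi(\theta)(\theta-\theta')\|\le K\|\theta-\theta'\|^2,\qquad\theta,\theta'\in\U .
\]
\end{condition}

For full batches, these are local versions of the bounds used by \citet{klochkov}. The Lipschitz bounds on $\nabla L$ and $H$ are not displayed in his regularity condition, but they are used in Stage~1 of his proof.

\paragraph{Notation.} In this section, $C$ and the constants in $O(\cdot)$ depend only on the quantities listed in Theorem~\ref{upper}. We have $\eta<1/\kappa$, $\kappa\le\ko\le K\kappa$ and $G\succeq(1-\mu)\kappa I$. Hence $\gamma$ is comparable to $\alpha\eta$, we have $\eta(T+1)\le C/\alpha$ for $\alpha\le1$, and $G^{-1}$ and $N$ are bounded and Lipschitz on $\U$. Put $\vartheta_t:=\vartheta(\gamma t)$. For small $\alpha$, the standard estimates for Euler's method give
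\begin{equation}\label{euler}
\|\vartheta_t-\vartheta_j\|\le C\gamma|t-j|,\qquad \vartheta_{t+1}=\vartheta_t-\gamma N(\vartheta_t)+O(\gamma^2),\qquad\max_{t\le T}\|\tho_t-\vartheta_t\|\le C\gamma .
\end{equation}
Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, and write $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$. For martingale differences $m_j$ in a Euclidean space and $p\in(1,2]$,
\begin{equation}\label{burk}
\E\max_n\Big\|\sum_{j\le n}m_j\Big\|^p\le C_p\,\E\Big(\sum_j\|m_j\|^2\Big)^{p/2}\le C_p\sum_j\E\|m_j\|^p ,
\end{equation}
where $C_p$ depends only on $p$. This is Doob's inequality combined with the Hilbert space square function inequality of \citet{burkholder}.

\subsection{Two lemmas on unclipped steps}

We have $y_0=0$, and a step without clipping reads
\begin{equation}\label{uv}
v_{t+1}=\mu v_t-\eta g_{t+1},\qquad u_{t+1}=\beta(u_t+v_{t+1}).
\end{equation}
Let $Bg:=(\beta g,g)$. If $\theta_t,\theta_t'\in\U$, this becomes
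\begin{equation}\label{yrec}
y_{t+1}=A_{\xi_{t+1}}(\theta_t)y_t-\eta B\big(\alpha\nabla L_{\xi_{t+1}}(\theta_t)+R_{t+1}\big),\qquad\|R_{t+1}\|\le K\|u_t\|^2 ,
\end{equation}
where $R_{t+1}$ is the remainder in Condition~\ref{regularity}. The centered part of the gradient is
\[
\zeta_{t+1}:=\alpha(\nabla L_{\xi_{t+1}}-\nabla L)(\theta_t)+(H_{\xi_{t+1}}-H)(\theta_t)\,u_t .
\]

\begin{lemma}\label{growth}
Let $a\ge0$ and $0\le t-s\le1/\eta$. Suppose that Eq.~\eqref{uv} holds with $\|g_{j+1}\|\le C_0(a+\|u_j\|)$ for $s\le j<t$. Then $\|y_t\|\le C'(a+\|y_s\|)$, where $C'$ depends only on $C_0$ and $\mu$.
\end{lemma}
\begin{proof}
Put $\ell_j=a+\|u_j\|+\|v_j\|/(1-\mu)$. Since $\mu(2-\mu)\le1$,
\[
\ell_{j+1}\le a+\|u_j\|+\frac{2-\mu}{1-\mu}\big(\mu\|v_j\|+\eta\|g_{j+1}\|\big)\le\Big(1+\frac{2C_0\eta}{1-\mu}\Big)\ell_j .
\]
Iterating at most $1/\eta$ times proves the claim.
\end{proof}

Define a linear map $P(\theta)$ and the corrected iterate $z_t$ by
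\[
P(\theta)(u,v):=G(\theta)^{-1}\big(\beta^{-1}(H(\theta)+\lambda I)u-\ko\mu v\big),\qquad z_t:=\theta_t-P(\theta_t)y_t .
\]
The map $P$ is bounded and Lipschitz on $\U$.

\begin{lemma}\label{corrector}
If step $t+1$ is not clipped and $\theta_t,\theta_t',\theta_{t+1}\in\U$, then
\[
z_{t+1}=z_t-\gamma N(\theta_t)-\eta\ko\,G(\theta_t)^{-1}(\zeta_{t+1}+R_{t+1})-\big(P(\theta_{t+1})-P(\theta_t)\big)y_{t+1}.
\]
The last term is $O(\|v_{t+1}\|\,\|y_{t+1}\|)$.
\end{lemma}
\begin{proof}
The two equations in \eqref{uv} can be written as
\[
(1-\mu)v_{t+1}+\mu(v_{t+1}-v_t)=-\eta g_{t+1},\qquad\eta\ko\,u_t=v_{t+1}-\beta^{-1}(u_{t+1}-u_t).
\]
Here $g_{t+1}=\alpha\nabla L(\theta_t)+(H(\theta_t)+\lambda I)u_t+\zeta_{t+1}+R_{t+1}$. Multiply the first equation by $\ko$ and use the second to eliminate $\eta\ko u_t$. The terms $\ko(1-\mu)v_{t+1}$ and $(H(\theta_t)+\lambda I)v_{t+1}$ add up to $G(\theta_t)v_{t+1}$, so
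\[
v_{t+1}=-\gamma N(\theta_t)+P(\theta_t)(y_{t+1}-y_t)-\eta\ko\,G(\theta_t)^{-1}(\zeta_{t+1}+R_{t+1}).
\]
It remains to substitute this into $z_{t+1}-z_t=v_{t+1}-P(\theta_{t+1})y_{t+1}+P(\theta_t)y_t$.
\end{proof}

\subsection{Remaining proof of Theorem~\ref{upper}}

Put $e_t:=\theta_t-\vartheta_t$. Let $\delta>0$ be a small constant, fixed in Stage~1, and let $\alpha\le\delta$. Let $\tau$ be the first $t\le T$ with $\|e_t\|+\|y_t\|>\delta$, and set $\tau=T$ if there is none. For $t<\tau$,
\begin{equation}\label{gbound}
\|g_{t+1}\|\le C(\alpha+\|u_t\|)\le C\delta .
\end{equation}
For small $\delta$, such a step is not clipped and $\theta_t,\theta_t',\theta_{t+1}\in\U$. We redefine $\zeta_{t+1}:=0$ for $t\ge\tau$. The $\zeta_t$ are then martingale differences.

The proof has three stages:
\begin{enumerate}
\item Bound the $p$-th moment of $y_t$ up to time $\tau$.
\item Separate the part of $y_t$ that is due to noise, and bound $\max\|y_t\|$ and $\sum\|y_t\|^2$.
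\item Sum the identity of Lemma~\ref{corrector} and remove the stopping time.
\end{enumerate}

\paragraph{Stage 1: moments of the gap.} Fix $t\le T$. We freeze the matrices of all earlier steps at the deterministic point $\vartheta_t$. For $j<\min\{t,\tau\}$, Eq.~\eqref{yrec} gives $y_{j+1}=A_{\xi_{j+1}}(\vartheta_t)y_j-\eta Bf_j$, where
\[
f_j=\alpha\nabla L_{\xi_{j+1}}(\theta_j)+R_{j+1}+\big(H_{\xi_{j+1}}(\theta_j)-H_{\xi_{j+1}}(\vartheta_t)\big)u_j .
\]
By Eq.~\eqref{euler}, with $C$ independent of $\delta$,
\begin{equation}\label{fbound}
\|f_j\|\le C\alpha+C\big(\delta+\gamma(t-j)\big)\|y_j\| .
\end{equation}
Unrolling the recursion, we get
\[
\|y_t\|\one_{t\le\tau}\le\eta\sum_{j<t}\big\|A_{\xi_t}(\vartheta_t)\cdots A_{\xi_{j+2}}(\vartheta_t)\,Bf_j\one_{j<\tau}\big\| .
\]
The vector $f_j\one_{j<\tau}$ is $\mathcal F_{j+1}$-measurable. It is thus independent of the product in front of it, and Eq.~\eqref{stable} applies. Put $q=e^{-\eta/M}$ and note that $\eta/(1-q)\le M+\eta\le C$. For $Y_t:=\|y_t\one_{t\le\tau}\|_{L^p}$ we obtain
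\[
Y_t\le C_1\alpha+\sum_{j<t}k_{t-j}Y_j,\qquad k_n:=C\eta q^{n-1}(\delta+\gamma n).
\]
Moreover,
\[
\sum_{n\ge1}k_n=C\Big(\frac{\eta\delta}{1-q}+\frac{\eta\gamma}{(1-q)^2}\Big)\le C(\delta+\alpha).
\]
We fix $\delta$ so that this sum is at most $1/2$. By induction, $Y_t\le2C_1\alpha$ for all $t\le T$. Since $p\le2$, the definition of $\sigma$ gives $\E[\|\zeta_{t+1}\|^p\mid\mathcal F_t]\le\sigma^p(\alpha+\|u_t\|)^p\one_{t<\tau}$. Hence
\begin{equation}\label{zetabound}
\|\zeta_{t+1}\|_{L^p}\le C\sigma\alpha .
\end{equation}

\paragraph{Stage 2: separating the noise.} Let $\overline A=\E A_\xi$. Since $\overline A^{\,n}=\E\Pi_n$, Eq.~\eqref{stable} implies $\|\overline A(\theta)^n\|\le Mq^n$ on $\Gamma$. For $j<t\le\tau$ we can also write
\[
y_{j+1}=\overline A(\vartheta_t)y_j-\eta B(\overline f_j+\zeta_{j+1}),\qquad\overline f_j=\alpha\nabla L(\theta_j)+R_{j+1}+\big(H(\theta_j)-H(\vartheta_t)\big)u_j ,
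\]
and $\overline f_j$ satisfies Eq.~\eqref{fbound}. This time, unrolling gives a bound along each path:
\[
\|y_t\|\le C_1\alpha+\sum_{j<t}k_{t-j}\|y_j\|+\|\widetilde y_t\|,\qquad\widetilde y_t:=\eta\sum_{j<t}\overline A(\vartheta_t)^{t-1-j}B\zeta_{j+1}.
\]
By Eqs.~\eqref{burk} and \eqref{zetabound}, $\E\|\widetilde y_t\|^p\le C\eta^{p-1}(\sigma\alpha)^p$.

Consider the excess $b_t:=(\|y_t\|-2C_1\alpha)_+\one_{t\le\tau}$. Because $\sum k_n\le1/2$, it satisfies $b_t\le\sum_{j<t}k_{t-j}b_j+\|\widetilde y_t\|$. The same induction as before gives $\E b_t^p\le C\eta^{p-1}(\sigma\alpha)^p$. Using $\eta(T+1)\le C/\alpha$, we find
\begin{equation}\label{Xbound}
X:=\Big(\eta\sum_{t\le T}b_t^p\Big)^{1/p}\qquad\text{satisfies}\qquad\|X\|_{L^p}\le C\sigma\gamma^{1-1/p}.
\end{equation}

Let $t\le\tau$. There is an index $s\le t$ with $t-s\le1/\eta$ and $b_s\le X$. If $t\le1/\eta$, take $s=0$. Otherwise there are at least $1/\eta$ candidates, and we take one with the smallest $b_s$. Lemma~\ref{growth} with $a=\alpha$ now gives the first of the two bounds
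\begin{equation}\label{maxsum}
\max_{t\le\tau}\|y_t\|\le C(\alpha+X),\qquad\eta\sum_{t\le\tau}(\alpha+\|y_t\|)^2\le C(\alpha+X^2).
\end{equation}
For the second, the sum is at most $C\eta(T+1)\alpha^2+2(\max_tb_t)^{2-p}X^p\le C\alpha+C(\alpha+X)^2$.

\paragraph{Stage 3: comparison with NGD.} Eqs.~\eqref{uv} and \eqref{gbound} give $\|v_{t+1}\|\le C\eta\sum_{j\le t}\mu^{t-j}(\alpha+\|y_j\|)$ for $t<\tau$. By the inequality $2ab\le a^2+b^2$, the remainders in Lemma~\ref{corrector} add up to at most
\[
C\sum_{t<\tau}\big(\eta\|u_t\|^2+\|v_{t+1}\|\,\|y_{t+1}\|\big)\le C\eta\sum_{t\le\tau}(\alpha+\|y_t\|)^2\le C(\alpha+X^2).
\]
Define the martingale $Z_t:=\eta\ko\sum_{j<\min\{t,\tau\}}G(\theta_j)^{-1}\zeta_{j+1}$, and put $Z^*:=\max_{t\le T}\|Z_t\|$. By Eqs.~\eqref{burk} and \eqref{zetabound},
\begin{equation}\label{Zbound}
\|Z^*\|_{L^p}\le C\eta\sigma\alpha T^{1/p}\le C\sigma\gamma^{1-1/p}.
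\end{equation}
We sum the identity of Lemma~\ref{corrector} and subtract the summed recursion for $\vartheta_t$ in Eq.~\eqref{euler}. Since $z_0=\vartheta_0$ and $\|z_t-\theta_t\|\le C\|y_t\|$, we get for $t\le\tau$,
\begin{equation}\label{key}
\Big\|e_t+\gamma\sum_{j<t}\big(N(\theta_j)-N(\vartheta_j)\big)+Z_t\Big\|\le C\big(\alpha+\|y_t\|+X^2\big).
\end{equation}
As $N$ is Lipschitz and $\gamma T\le S$, the discrete Gronwall inequality and Eq.~\eqref{maxsum} yield
\begin{equation}\label{final}
\max_{t\le\tau}\big(\|e_t\|+\|y_t\|\big)\le C\big(\alpha+X+X^2+Z^*\big).
\end{equation}

Choose $\alpha_0$ and $c_0\in(0,1]$ so that the right-hand side is at most $\delta$ whenever $\alpha\le\alpha_0$ and $X+Z^*\le c_0$. On this event the level $\delta$ is not exceeded at time $\tau$. Therefore $\tau=T$, and $\Err\le C(\alpha+X+Z^*)$ by Eq.~\eqref{euler}. Outside this event, $\min\{\Err,1\}\le(X+Z^*)/c_0$. The theorem follows from Eqs.~\eqref{Xbound} and \eqref{Zbound}. With full batches, $X=Z^*=0$ and $\Err\le C\alpha$. \qed

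\section{Proof of Proposition~\ref{explicit}}\label{proof_explicit}

Here the constants depend only on $K,\kappa,\lambda,\mu,\epsilon$. Fix $\theta\in\Gamma$, drop it from the notation, and let $y_n=(u_n,v_n)=\Pi_ny_0$ for an arbitrary $y_0$. Put
\[
m=\mu\beta,\qquad w_n=\mu(u_n-\beta v_n),\qquad Q=(1+m)I-\beta\eta G=(\mu+\beta)I-\beta\eta(H+\lambda I).
\]
Then
\begin{equation}\label{heavyball}
u_{n+1}=Qu_n-w_n-\beta\eta(H_{\xi_{n+1}}-H)u_n,\qquad w_{n+1}=mu_n .
\end{equation}
Eq.~\eqref{criterion} implies $0\prec\beta\eta G\preceq2(1+m)I$, so $\|Q\|\le1+m$. Therefore
\[
V_n:=(1+m)\big(\|u_n\|^2+\|w_n\|^2\big)-2u_n^\T Qw_n\ge0 .
\]
Substituting Eq.~\eqref{heavyball}, we find that the terms containing $w_n$ cancel in the difference
\begin{align*}
V_n-\E[V_{n+1}\mid\mathcal F_n]&=(1-m)\,u_n^\T\big((1+m)^2I-Q^2\big)u_n-(1+m)\beta^2\eta^2\,u_n^\T\Sigma u_n\\
&=(1-m^2)\beta\eta\;u_n^\T\Big(2G-\frac{\beta\eta\,G^2}{1+m}-\frac{\beta\eta\,\Sigma}{1-m}\Big)u_n\\
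&\ge(1-m^2)\beta\eta\,\epsilon\lo\,\|u_n\|^2 .
\end{align*}
Summing over $n$ gives $\eta\sum_n\E\|u_n\|^2\le C\|y_0\|^2$. Since $\|v_{n+1}\|\le\mu\|v_n\|+C\eta\|u_n\|$, we also have
\begin{equation}\label{summable}
\eta\sum_{n\ge0}\E\|y_n\|^2\le C\|y_0\|^2 .
\end{equation}

We pass from summability to exponential decay by the argument of \citet{datko}. Lemma~\ref{growth} with $a=0$ gives $\|y_n\|\le C\|y_s\|$ for $0\le n-s\le1/\eta$. Take $s=0$ if $n\le1/\eta$, and otherwise average over $s$ and use Eq.~\eqref{summable}. This shows that $\E\|y_n\|^2\le C\|y_0\|^2$ for all $n$. Restarting at time $j$, we get $\E\|y_n\|^2\le C\,\E\|y_j\|^2$ for all $j\le n$. Summing over $j$ gives $(n+1)\eta\,\E\|y_n\|^2\le C\|y_0\|^2$. So every block of $\lceil4C/\eta\rceil$ steps divides the second moment by at least four, and an incomplete block multiplies it by at most a constant. This is Eq.~\eqref{stable}. \qed

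\section{Proof of Theorem~\ref{alltime}}\label{proof_alltime}

We use Theorem~\ref{upper} until the trajectories are near $\theta_\infty$, and then show that the remaining errors are summable. Since $\eta$ is fixed, $\gamma$ is a constant multiple of $\alpha$. We may assume $L(\theta_\infty)=0$.

Near $\theta_\infty$ the loss is non-negative with a Lipschitz gradient. On a small ball around $\theta_\infty$ this gives $\|\nabla L\|^2\le2KL$, so $\sqrt L$ is Lipschitz there. By the Polyak--{\L}ojasiewicz inequality, there is $c>0$ such that on this ball, for small $\alpha$,
\begin{equation}\label{descent}
\sqrt{L(\theta-\gamma N(\theta))}\le(1-2c\gamma)\sqrt{L(\theta)} .
\end{equation}
By Proposition~\ref{explicit}, the matrix $A(\theta_\infty)$ has spectral radius less than one. Fix a norm $|\cdot|$ and $q<1$ with $|A(\theta_\infty)y|\le q|y|$.

\paragraph{Stage 1: decay of the one-step errors.} Let $\varepsilon\in(0,1)$ be small. Choose $S$ so that $\|\vartheta(S)-\theta_\infty\|<\varepsilon$ and $\sqrt{L(\vartheta(S))}<\varepsilon$, and let $T=\lfloor S/\gamma\rfloor$. By Eqs.~\eqref{euler} and \eqref{final}, the theorem holds up to time $T$, we have $y_T=O(\alpha)$, and both $z_T$ and $\tho_T$ equal $\vartheta(S)+O(\alpha)$. Put
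\[
\varepsilon_t:=\varepsilon(1-c\gamma)^{t-T},\qquad D_t:=z_{t+1}-z_t+\gamma N(z_t).
\]
We claim that for a large constant $\Lambda$, all small $\alpha$, and all $t\ge T$,
\begin{equation}\label{induction}
\sqrt{L(z_t)}\le\varepsilon_t,\qquad|y_t|\le\Lambda\alpha\varepsilon_t,\qquad\|D_j\|\le C\Lambda^2\alpha^2\varepsilon_j\quad(T\le j<t).
\end{equation}
In this stage $C$ does not depend on $\varepsilon$ or $\Lambda$. We choose first $\varepsilon$, then $\Lambda\ge1$, then $\alpha$.

The claim holds at $t=T$ if $\Lambda$ is large. Suppose that it holds up to $t$. Then $\|z_t-z_T\|\le C\gamma\sum_j\varepsilon_j\le C\varepsilon$, so $z_t$ and $\theta_t$ are within $C\varepsilon$ of $\theta_\infty$, and the next step is not clipped. For small $\varepsilon$, large $\Lambda$ and small $\alpha$, Eq.~\eqref{yrec} gives
\[
|y_{t+1}|\le\frac{1+q}{2}|y_t|+C\alpha\|\nabla L(z_t)\|\le\Big(\frac{1+q}2\Lambda+C\Big)\alpha\varepsilon_t\le\Lambda\alpha\varepsilon_{t+1}.
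\]
By Lemma~\ref{corrector}, $\|D_t\|\le C(\alpha\|y_t\|+\|y_t\|^2+\|y_{t+1}\|^2)\le C\Lambda^2\alpha^2\varepsilon_t$. Finally, Eq.~\eqref{descent} gives $\sqrt{L(z_{t+1})}\le(1-2c\gamma)\varepsilon_t+C\|D_t\|\le\varepsilon_{t+1}$. This proves Eq.~\eqref{induction}.

The same argument without the errors $D_t$ gives $\sqrt{L(\tho_t)}\le\varepsilon_t$. Hence $\tho_t$ converges to a point $\tho_\infty$ inside the ball, with $L(\tho_\infty)=0$ and $\|\tho_t-\tho_\infty\|\le C\varepsilon_t$.

\paragraph{Stage 2: accumulation of the errors.} The point $\tho_\infty$ is a local minimum, so $\nabla^2L(\tho_\infty)\succeq0$. Put $J=G(\tho_\infty)^{-1}\nabla^2L(\tho_\infty)$ and $\|a\|_*^2=a^\T G(\tho_\infty)a$. In this inner product $J$ is self-adjoint, positive semi-definite and bounded. So $\|I-\gamma J\|_*\le1$ for small $\alpha$.

Let $a_t=z_t-\tho_t$. If $\|a_t\|\ge\sqrt{\varepsilon_t}$, then $\|N(z_t)-N(\tho_t)\|\le C\varepsilon_t\le C\sqrt{\varepsilon_t}\,\|a_t\|$. Otherwise both points are within $C\sqrt{\varepsilon_t}$ of $\tho_\infty$, and
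\begin{align*}
N(z_t)-N(\tho_t)&=G(\tho_t)^{-1}\big(\nabla L(z_t)-\nabla L(\tho_t)\big)+\big(G(z_t)^{-1}-G(\tho_t)^{-1}\big)\nabla L(z_t)\\
&=Ja_t+O\big(\sqrt{\varepsilon_t}\,\|a_t\|\big).
\end{align*}
In both cases,
\[
\|a_{t+1}\|_*\le\big(1+C\gamma\sqrt{\varepsilon_t}\big)\|a_t\|_*+C\Lambda^2\alpha^2\varepsilon_t .
\]
We have $\gamma\sum_{t\ge T}\sqrt{\varepsilon_t}=O(1)$, $\alpha^2\sum_{t\ge T}\varepsilon_t=O(\alpha)$ and $a_T=O(\alpha)$. Thus $\sup_{t\ge T}\|a_t\|=O(\alpha)$. Since $\|\theta_t-z_t\|\le C\|y_t\|=O(\alpha)$, the proof is complete. \qed

\section{Proof of Theorem~\ref{lower}}\label{proof_lower}

The main work is in part (c). We compare two runs that differ in a single forget batch. They start at a distance of order $\alpha$. A Lyapunov function shows that they separate to a distance $x$ within $O(\log(1/\alpha))$ steps, with probability at least of order $(\alpha/x)^p$. At least one of them is then far from NGD, and this trial can be repeated almost $1/\alpha$ times.

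\subsection{Instability lemma for random matrix products}

Let $J$ be a random square matrix with finitely many values, and let $J_1,J_2,\dots$ be independent copies of it. For $p>0$, put
\[
\chi(\omega):=\limsup_{n\to\infty}\big(\E\|J_n\cdots J_1\omega\|^p\big)^{1/n}.
\]
The growth rate of a finite sum is the largest of the growth rates of its terms. This gives
\begin{equation}\label{chi}
\chi(a\omega+a'\omega')\le\max\{\chi(\omega),\chi(\omega')\},\qquad\chi(\omega)=\max_J\chi(J\omega),
\end{equation}
where $a,a'$ are scalars, and the last maximum is over the values of $J$.

\begin{lemma}\label{instability}
Suppose that $\chi(\omega^\circ)>1$. There are $r>1$, $\epsilon>0$ and a continuous function $W$, positively homogeneous of degree $p$, such that $W(\omega^\circ)>0$ and
\[
\E W(J\omega+e)\ge rW(\omega)
\]
for every $\omega$ and every random vector $e$ with $\|e\|\le\epsilon\|\omega\|$. The vector $e$ may depend on $J$.
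\end{lemma}
\begin{proof}
By Eq.~\eqref{chi}, the set $F=\{\omega:\chi(\omega)<\chi(\omega^\circ)\}$ is a subspace, and $\chi$ is bounded on $F$ by its largest value on a basis. We can therefore choose $r>1$ and $a>0$ with
\[
\sup_F\chi<r<r(1+1/a)<\chi(\omega^\circ).
\]
Define
\[
f_n(\omega)=r^{-n}\E\|J_n\cdots J_1\omega\|^p,\qquad W_n=af_n-\sum_{k=0}^{n-1}f_k .
\]
Since $\E f_n(J\omega)=rf_{n+1}(\omega)$, we have
\begin{equation}\label{shift}
\E W_n(J\omega)=r\big(W_{n+1}(\omega)+\|\omega\|^p\big).
\end{equation}

If $\omega\notin F$, then $\sup_nW_n(\omega)=\infty$. Otherwise $f_n(\omega)\le(C+\sum_{k<n}f_k(\omega))/a$ for all $n$. This would give $f_n(\omega)=O((1+1/a)^n)$ and $\chi(\omega)\le r(1+1/a)$, which puts $\omega$ in $F$. On the unit sphere of $F$, expanding in a basis shows that $f_n\to0$ uniformly. So we can fix $n_1$ such that $W_{n_1}(\omega^\circ)>0$, and $(a+1)f_{n_1}<1/2$ on the unit sphere of $F$.

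Every unit vector $\omega$ has an index $n>n_1$ with $W_n(\omega)>W_{n_1}(\omega)-1/2$. For $\omega\notin F$ this follows from $\sup_nW_n(\omega)=\infty$. For $\omega\in F$ we take $n=n_1+1$, because $W_{n_1+1}-W_{n_1}\ge-(a+1)f_{n_1}$. The inequality is strict and the sphere is compact, so there is $n_2$ such that $n\le n_2$ always suffices.

Set $W=\max_{n_1\le n<n_2}W_n$. Then $W(\omega^\circ)>0$. For a unit vector $\omega$, Eq.~\eqref{shift} gives
\[
\E W(J\omega)\ge r\Big(\max_{n_1<n\le n_2}W_n(\omega)+1\Big)\ge rW(\omega)+\frac12 .
\]
The function $W$ is uniformly continuous on bounded sets. For small $\epsilon$, adding $e$ therefore changes the left-hand side by at most $1/2$. Homogeneity extends the result to all $\omega$.
\end{proof}

\subsection{Remaining proof of Theorem~\ref{lower}}

\paragraph{Notation.} From now on, constants may depend on the problem and on all parameters except $\alpha$. For $x>0$, let $\nu_x$ be the first $t\le T$ with $\|\theta_t-\vartheta_t\|>x$, and set $\nu_x=\infty$ if there is none. If $x/\alpha$ is large enough, Eq.~\eqref{euler} gives
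\begin{equation}\label{inclusion}
\{\Err\le x/2\}\subset\{\nu_x=\infty\}.
\end{equation}
There is also $x_0>0$ such that, for $\alpha\le x\le x_0$ and $t\le T$,
\begin{equation}\label{gap}
t<\nu_x\quad\Longrightarrow\quad\text{step $t+1$ is not clipped, and }\|y_t\|+\|y_{t+1}\|\le Cx .
\end{equation}
To see this, note that $\|v_j\|\le2x+C\gamma\le C'x$ for $j\le t$. If $\|u_j\|\le C'x\beta/(1-\beta)$, then $\|g_{j+1}\|\le Cx$, so the next step is not clipped. For $j<t$, Eq.~\eqref{uv} then gives the same bound for $u_{j+1}$. Induction bounds $y_t$, and one more use of Eq.~\eqref{uv} bounds $y_{t+1}$.

\paragraph{Part (a).} Let $g=\nabla L(\theta_0)$, and evaluate $G$ and $H$ at $\theta_0$. For small $\alpha$ the first two steps are not clipped, and
\[
\theta_1-\tho_1=-\eta\alpha\,G^{-1}\big(H+\lambda I-\mu\ko I\big)g .
\]
If this is not zero, we are done. Otherwise $\mu\ko g=(H+\lambda I)g\ne0$, so $\mu>0$ and $g\neq0$. Since $u_1=-\beta\eta\alpha g$, we get $v_2=-\eta\alpha(1+\mu\beta)g+O(\alpha^2)$. We also have $\tho_2-\tho_1=-\eta\alpha g+O(\alpha^2)$. Hence $\theta_2-\tho_2=-\mu\beta\eta\alpha g+O(\alpha^2)$.

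\paragraph{Part (b).} We use $\tau$, $X$ and $Z_t$ from Section~\ref{proof_upper} with $p=2$. Set $x=2\epsilon\sqrt\alpha$ and let $\alpha$ be small. On the event $\{\nu_x=\infty,\ X^2\le x\}$, Eq.~\eqref{gap} shows that $\tau=T$. Eq.~\eqref{key} then gives $Z^*\le C_2x$. By Eq.~\eqref{Xbound}, $\Prob(X^2>x)\le C\alpha/x\to0$.

Choose $s_0\in(0,S]$ so that the variance of $\nabla L_\xi$ is bounded away from zero on a neighborhood of $\vartheta([0,s_0])$. Put $T_0=\lfloor s_0/\gamma\rfloor$ and
\[
\pi:=\min\big\{T_0,\ \nu_x,\ \inf\{t:\|Z_t\|>C_2x\}\big\}.
\]
For $t<\pi$, Eq.~\eqref{gap} gives $t<\tau$ and $\|Z_{t+1}-Z_t\|\le Cx$. So $\|Z_\pi\|\le Cx$. The two terms of $\zeta_{t+1}$ are centered and come from independent batches. Hence $\E[\|Z_{t+1}-Z_t\|^2\mid\mathcal F_t]\ge c\alpha^2$ for $t<\pi$. By orthogonality of the increments,
\[
c\alpha^2T_0\,\Prob(\pi=T_0)\le\E\|Z_\pi\|^2\le Cx^2 .
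\]
Since $T_0\ge c/\alpha$, this gives $\Prob(\pi=T_0)\le C\epsilon^2$. The event $\{\nu_x=\infty,\ X^2\le x\}$ is contained in $\{\pi=T_0\}$, and Eq.~\eqref{inclusion} finishes the proof.

\paragraph{Part (c), stage 1: the noise reaches an unstable direction.} All matrices in this stage are evaluated at $\theta^*$. For $0<p'<p$ we have
\[
\rho_p(\theta^*)^p\le\max_\xi\|A_\xi\|^{p-p'}\rho_{p'}(\theta^*)^{p'}.
\]
So we can fix $p'\in(0,p)$ with $\rho_{p'}(\theta^*)>1$. Define $\chi$ with $J=A_\xi$ and exponent $p'$. Then $F=\{y:\chi(y)\le1\}$ is a proper subspace of $\R^{2d}$. By Eq.~\eqref{chi}, $y\in F$ if and only if $A_\xi y\in F$ for all $\xi$.

Let $\mathcal V=\{g\in\R^d:Bg\in F\}$. We use the formula
\[
A_\xi(u,v)=(\beta u,0)+B\big(\mu v-\eta(H_\xi+\lambda I)u\big).
\]
Take $g\in\mathcal V$. Then $A_\xi(0,g)=\mu Bg\in F$ for all $\xi$, so $(0,g)\in F$. It follows that $(g,0)=(Bg-(0,g))/\beta\in F$. Applying $A_\xi$ to this vector gives $B(H_\xi+\lambda I)g\in F$. We have shown that $\mathcal V\times\mathcal V\subset F$, and that $\mathcal V$ is invariant under every $H_\xi$.

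Next, $\mathcal V$ contains $\ker H$. Indeed, the $H_\xi$ are positive semi-definite, so they all vanish on $\ker H$. On $\ker H\times\ker H$, every $A_\xi$ therefore acts as the same $2\times2$ matrix, with determinant $\mu\beta<1$ and trace $\mu+\beta-\beta\eta\lambda$. Since $\eta\lambda\le2$, the trace is less than $1+\mu\beta$ in absolute value, and both eigenvalues lie inside the unit circle.

If $\mathcal V$ contained all differences of batch gradients, non-degeneracy would put the range of $H$ in $\mathcal V$ as well. Then $\mathcal V=\R^d$ and $F=\R^{2d}$, a contradiction. So there are two forget batches $\phi,\phi'$ such that
\[
g(\theta):=\nabla L_\phi(\theta)-\nabla L_{\phi'}(\theta)\qquad\text{satisfies}\qquad\chi\big(Bg(\theta^*)\big)>1 .
\]

\paragraph{Part (c), stage 2: one trial.} Write $\omega_t=(\theta_t,y_t)$ for the full state. An unclipped step with batch $\xi$ is a map $\Phi_\xi$ of the state, and it is $C^1$ jointly in the state and $\alpha$. By Eq.~\eqref{yrec}, its Jacobian at $\omega^*=(\theta^*,0)$ and $\alpha=0$ is
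\[
J_\xi(\theta,y)=\big(\theta+[A_\xi y]_v,\ A_\xi y\big),
\]
where $A_\xi=A_\xi(\theta^*)$ and $[\cdot]_v$ is the velocity component. Put $\omega^\circ(\theta)=-\eta\,(g(\theta),Bg(\theta))$. By Stage~1, Lemma~\ref{instability} applies to $J_\xi$ and $\omega^\circ(\theta^*)$ with exponent $p'$. Let $W,r,\epsilon$ be given by that lemma.

Fix a ball $\mathcal B$ around $\omega^*$ on which, for all small $\alpha$, the Jacobian of each $\Phi_\xi$ is within $\epsilon$ of $J_\xi$, and $W(\omega^\circ(\theta))\ge c_1>0$. By Eqs.~\eqref{euler} and \eqref{gap}, there are a constant $x_1\in(0,\min\{x_0,1\}]$ and an interval $\mathcal I\subset\{0,\dots,T\}$ of at least $c/\alpha$ steps with the following property. If $\alpha\le x\le x_1$, $t\in\mathcal I$ and $t<\nu_x$, then $\omega_t\in\mathcal B$.

Let $t$ and $t+n+1$ belong to $\mathcal I$, and condition on a history up to time $t$ with $t<\nu_x$. Continue it in two ways. At step $t+1$, one run uses the forget batch $\phi$ and the other uses $\phi'$. All other batches are drawn as usual and shared by the two runs. Let $\Delta_k$ be the difference of their states at time $t+1+k$. Then
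\[
\Delta_0=\alpha\,\omega^\circ(\theta_t),\qquad W(\Delta_0)\ge c_1\alpha^{p'} .
\]
Let $\pi$ be the first $k\ge0$ such that $\nu_x=t+1+k$ for one of the runs. For $k<\min\{\pi,n\}$, both states lie in the convex set $\mathcal B$ and the next step is not clipped. Thus $\|\Delta_{k+1}-J_\xi\Delta_k\|\le\epsilon\|\Delta_k\|$, where $\xi$ is the new batch. By Lemma~\ref{instability}, the process $r^{-k}W(\Delta_k)$ stopped at $\min\{\pi,n\}$ is a submartingale.

Eq.~\eqref{gap} gives $\|\Delta_k\|\le Cx$ up to and including this stopping time. Therefore
\[
c_1\alpha^{p'}\le Cx^{p'}\big(\Prob(\pi\le n)+r^{-n}\big).
\]
With $n=\lceil C_3\log(1/\alpha)\rceil$ and $C_3$ large, we get $\Prob(\pi\le n)\ge c(\alpha/x)^{p'}$. Each of the two runs has the law of the true run conditioned on one forget batch, and this batch has a fixed positive probability. So, for the true run,
\begin{equation}\label{trial}
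\Prob(\nu_x\le t+n+1\mid\mathcal F_t)\ge c(\alpha/x)^{p'}\qquad\text{on }\{t<\nu_x\}.
\end{equation}

\paragraph{Part (c), stage 3: repeating the trial.} The interval $\mathcal I$ contains at least $c/(\alpha\log(1/\alpha))$ consecutive blocks of $n+1$ steps. Apply Eq.~\eqref{trial} to each of them, with $x=x_1\alpha^{1-1/p}$. This gives
\[
\Prob(\nu_x=\infty)\le\exp\Big(-\frac{c\,\alpha^{p'/p-1}}{\log(1/\alpha)}\Big),
\]
which tends to zero because $p'<p$. Since $x/\alpha\to\infty$, Eq.~\eqref{inclusion} completes the proof. \qed

\subsection{Proof of Corollary~\ref{exact}}

The first case follows from Theorem~\ref{upper} with $p=2$ and Theorem~\ref{lower}(b). The third is Theorem~\ref{lower}(c) with $p=1$.

For the second, H\"older's inequality shows that $p\mapsto(\E\|\Pi_n(\theta)\|^p)^{1/n}$ is log-convex or identically zero, and hence convex. Limits and suprema preserve convexity. So $p\mapsto\rho_p^p$ is a finite convex function on $(0,\infty)$, and in particular it is continuous. It is less than one at $p=1$ and at least one at $p=2$. Hence there is $p_*\in(1,2]$ such that $\rho_p<1$ on $[1,p_*)$, $\rho_{p_*}=1$, and $\rho_p>1$ on $(p_*,\infty)$. Apply Theorem~\ref{upper} with $p$ increasing to $p_*$, and Theorem~\ref{lower}(c) with $p$ decreasing to $p_*$. \qed

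\subsection{The full-batch example}\label{proof_example}

In this example $P$ and $N$ are constant and $R_t=\zeta_t=0$. The identity of Lemma~\ref{corrector} holds everywhere, and it gives $\theta_t-\tho_t=Py_t$. The sequence $y_t/\alpha$ does not depend on $\alpha$. Under Eq.~\eqref{threshold} it converges to the fixed point $-(1,\eta\ko)/(h+\lo)$. Since $T\to\infty$ as $\alpha\to0$, Eq.~\eqref{offset} follows.

Now suppose that the inequality in Eq.~\eqref{threshold} is strictly reversed. As in Eq.~\eqref{heavyball}, we have $u_{t+1}=Qu_t-\mu\beta u_{t-1}-\beta\eta\alpha$ with $u_0=u_{-1}=0$. The polynomial $s^2-Qs+\mu\beta$ is negative at $s=-1$, so its roots satisfy $s_1<-1<s_2\le0$. Solving the recursion for the increments gives
\[
u_t-u_{t-1}=-\beta\eta\alpha\,\frac{s_1^t-s_2^t}{s_1-s_2}.
\]
As $T$ has order $1/\alpha$, we get $\max_{t\le T}|u_t|\to\infty$. By Eq.~\eqref{uv},
\[
\max_{t\le T}|u_t|\le\frac{\beta}{1-\beta}\max_{t\le T}|v_t|\le C(\Err+\gamma),
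\]
and therefore $\Err\to\infty$.

\end{document}
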